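# Maximal Information Propagation with Budgets: Optimal Incentives and Collusion-Proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how a sponsor with $k\ge2$ neighbours should share a fixed budget $\mathcal B$ so that the agents in a network pass her information on. Shi et al. gave an individually rational, budget balanced scheme with strict incentives to propagate, but the gain from an invitation can be exponentially small, and only individual deviations are covered. We improve their theorem in both respects, on all directed networks. For a positive non-increasing function $\delta$, an individually rational, budget balanced mechanism can make every invitation worth at least $\delta(m)$ in every network with $m$ invitations if and only if $\sum_m\delta(m)\le(1-1/k)\mathcal B$. Under a second such mechanism, every coalition that misses at least one neighbour of the sponsor strictly loses total reward by withholding invitations. For any chosen $\lambda>k+1$, the loss is $\Omega(\lambda^{-m})$, and no base below $k$ is attainable. Resisting coalitions of three agents with side payments already forces exponential decay.

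## 1 Introduction

A shop that announces a sale, or a research group that needs respondents, often reaches most of its audience by word of mouth. It can pay people to forward the message, but the total payment is usually fixed before the size of the audience is known. Each newcomer is then a potential competitor for the same money.

Rewards for referrals have been studied in several settings. Pickard et al. [2] reported the recursive scheme that won the DARPA red balloon challenge, and Emek et al. [3] characterized geometric rewards in multi-level marketing. Zhang and Zhao [4] obtained incentives to invite in monotone cooperative games on acyclic networks. In these settings, newcomers can create the value from which their inviters are paid.

Shi et al. [1] introduced the game with a fixed budget. Their main theorem gives a scheme on acyclic networks that is individually rational, budget balanced and strongly propagation incentive compatible. It assumes at least two agents in every breadth-first layer, and a variant treats single-agent layers below the first. Later, Gu et al. [5] shared a fixed amount on a tree in order to redistribute auction revenue. Zheng et al. [6] added contribution capacities, and obtained asymptotic budget balance and, under a majority assumption, approximate Sybil-proofness.

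Some works also consider groups of agents. Chen and Li [7] studied a lottery market on complete trees with at least three children per node, and on a related class of networks. There, full propagation is a Nash equilibrium, and no connected coalition can benefit one member without hurting another. Zhang and Tang [8] studied query networks in which several agents may pose as one.

Two questions remain. The first is how large the incentive can be, which matters as soon as an invitation has a cost. The distribution algorithm of [1] pays nothing for an edge that does not lead to the next layer. On two disjoint paths with $\ell$ invitations each, it pays $\alpha\beta(\alpha(1-\beta))^{\ell-1}\mathcal B/2$ for a last invitation, where $\alpha,\beta\in(0,1)$ are its parameters. The second question is whether agents who pool their rewards can be deterred from withholding invitations together.

Let the sponsor have $k\ge 2$ neighbours, and let $m$ be the number of invitations between agents. Our contributions are the following.

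- We determine exactly which non-increasing guarantees $\delta(m)$ on the gain per invitation are compatible with individual rationality and budget balance (Theorem 1). A gain of order $\mathcal B/(m\log^2m)$ is attainable for every invitation in every directed network, while order $\mathcal B/(m\log m)$ is impossible.
- We give an individually rational, budget balanced scheme with strict incentives for every coalition that misses a neighbour of the sponsor, even with side payments (Theorem 2). No other coalition can be strictly deterred.
- We show that the best worst-case gain under this requirement decays exponentially, with base between $k$ and $k+1$. Exponential decay is necessary even for coalitions of size three on trees (Theorem 3).

Section 2 sets up the model. Section 3 presents a simple mechanism that leaves part of the budget unspent, and Section 4 turns it into an optimal scheme. Section 5 treats collusion, Section 6 discusses practical issues, and Section 7 concludes.

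## 2 The Model

A *network* $G$ is a finite directed graph consisting of a sponsor $S$ and a set $N(G)$ of agents, all reachable from $S$. Agents are named by positive integers. There are no loops, parallel edges or edges into $S$. Unlike in [1], cycles are allowed.

The out-neighbours of $S$ form the *first layer* $L$. We fix $k=|L|\ge2$ and a budget $\mathcal B>0$. An edge leaving agent $i$ is an *invitation* of $i$. Let $d_i$ be the number of her invitations, and let $m(G)=\sum_i d_i$.

For a set $F$ of invitations, $G-F$ is obtained by deleting $F$ and then all agents who are no longer reachable. This leaves $L$ unchanged. As in [1], the only way to deviate is to withhold invitations.

**Definition 1.** A **reward mechanism** assigns a reward $r_i(G)$ to each agent of each network. We put $r_i(G)=0$ for $i\notin N(G)$, and $r_C=\sum_{i\in C}r_i$. The mechanism is **individually rational** (IR) if all rewards are nonnegative. It is **weakly budget balanced** (WBB) if they always sum to at most $\mathcal B$, and **budget balanced** (BB) if they always sum to $\mathcal B$.

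**Definition 2.** A mechanism is **propagation incentive compatible** (PIC) if $r_i(G)\ge r_i(G-F)$ for all $G$, all $i$ and all sets $F$ of invitations of $i$. It is **strongly PIC** (SPIC) if the inequality is strict whenever $F\ne\emptyset$.

Next we extend these notions of [1] to groups. A coalition $C\subseteq N(G)$ is *admissible* if $L\not\subseteq C$. In particular, single agents are admissible.

**Definition 3.** A mechanism is **collusion-proof** if $r_C(G)\ge r_C(G-F)$ for all $G$, all admissible $C$ and all sets $F$ of invitations of members of $C$. It is **$c$-collusion-proof** if this holds whenever $|C|\le c$.

The definition compares total rewards, so it allows side payments. To measure the strength of the incentives, let $\delta:\{1,2,\dots\}\to(0,\infty)$ always denote a non-increasing function.

**Definition 4.** A mechanism has **margin** $\delta$ if
$$r_i(G)-r_i(G-e)\ge\delta(m(G))$$
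for every $G$, every agent $i$ and every invitation $e$ of $i$. It has **coalitional margin** $\delta$ if $r_C(G)-r_C(G-e)\ge\delta(m(G))$ for every $G$, every admissible $C$ and every invitation $e$ of a member of $C$.

**Proposition 1.** *Under margin $\delta$, an agent who withholds a set $F$ of invitations loses at least $|F|\,\delta(m(G))$, so the mechanism is SPIC. Under coalitional margin $\delta$, the same bound holds for every admissible coalition.*

*Proof.* Delete the edges of $F$ one at a time, starting with those whose senders are farthest from $S$ in $G$. When an invitation of $u$ is deleted, a shortest path to $u$ is still intact, because it uses only edges of senders closer to $S$. The remaining members of an admissible coalition stay admissible, and $m$ only decreases. Hence each deletion costs at least $\delta(m(G))$. ∎

The bound also applies to any network left by the other agents' deviations. Full propagation is therefore dominant even if each invitation has a cost below $\delta(m(G))$.

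The restriction to admissible coalitions is necessary. This was observed for $k=1$ in [1], and for the lottery game in [7].

**Proposition 2.** *Under an IR and BB mechanism, a coalition $C\supseteq L$ never loses by withholding all its invitations.*

*Proof.* Only the agents of $L$ remain, so $C$ receives $\mathcal B\ge r_C(G)$. ∎

## 3 A Starter Mechanism

We begin with weak budget balance. The natural idea is to pay $\delta(t)$ for the $t$-th invitation. However, one invitation may bring in a large group, and this must not lower the price of the sender's other invitations. We therefore start each agent's count from a number that she cannot influence. Let $G^{-i}$ be the network in which $i$ withholds all her invitations.

> **The Starter Mechanism**
>
> INPUT: the network $G$ and the function $\delta$.
>
> 1. For each agent $i$, compute $\mu_i=m(G^{-i})$.
> 2. Set $p_i=\sum_{t=1}^{d_i}\delta(\mu_i+t)$.
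>
> OUTPUT: the rewards $p_i$.

**Example 1.** Let $L=\{a,b\}$, with invitations $a\to u$, $b\to u$ and $u\to v$. Take $\mathcal B=24$ and $\delta(t)=12/(t(t+1))$. Then $\mu_a=\mu_b=\mu_u=2$, so $p_a=p_b=p_u=1$. If $a$ withholds her invitation, then $(p_a,p_b,p_u)=(0,6,2)$.

**Proposition 3.** *The starter mechanism is IR, has margin $\delta$, and spends at most $\sum_{t=1}^{m(G)}\delta(t)$. Hence it is WBB if $\sum_t\delta(t)\le\mathcal B$.*

*Proof.* IR is immediate.

For the margin, let $e$ be an invitation of $i$. Since $(G-e)^{-i}=G^{-i}$, we have $p_i(G)-p_i(G-e)=\delta(\mu_i+d_i)$. No invitation of $i$ is counted in $\mu_i$, so $\mu_i+d_i\le m(G)$. The difference is thus at least $\delta(m(G))$.

For the total, order the agents by non-decreasing distance from $S$. Let $D_i$ be the sum of $d_j$ over the agents $j$ before $i$. A shortest path to such a $j$ uses no invitation of $i$, so $j$ and all her invitations belong to $G^{-i}$. Hence $\mu_i\ge D_i$, and
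$$\sum_i p_i\le\sum_i\sum_{t=1}^{d_i}\delta(D_i+t)=\sum_{t=1}^{m(G)}\delta(t).\qquad∎$$

## 4 An Optimal Scheme

To spend the whole budget, we hand it to the first layer and let that layer finance the payments $p_i$. The difficulty is that an invitation must never raise its sender's bill.

### 4.1 Cross-Financing Scheme

Say that $a\in L$ *controls* agent $i$ if every path from $S$ to $i$ contains $a$. In particular, $a$ controls herself. This is the critical-node relation of Li et al. [9]. A shortest path to $i$ contains exactly one member of $L$, so at most one member controls $i$.

In the spirit of redistribution mechanisms [5, 10], we charge nobody for the agents she controls.

> **Cross-Financing Scheme**
>
> INPUT: the network $G$, the budget $\mathcal B$ and the function $\delta$.
>
> 1. Compute the payments $p_i$ of the starter mechanism.
> 2. For $a\in L$ and $i\in N(G)$, set $s_{ai}=0$ if $a$ controls $i$, set $s_{ai}=1/(k-1)$ if another member of $L$ controls $i$, and set $s_{ai}=1/k$ otherwise.
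> 3. For $i\notin L$, set $r_i=p_i$.
> 4. For $a\in L$, set $r_a=\mathcal B/k+p_a-\sum_i s_{ai}p_i$.
>
> OUTPUT: the rewards $r_i$.

**Example 2.** In Example 1, nobody controls $u$. Agent $a$ pays $p_b$ and half of $p_u$, and the rewards are $(r_a,r_b,r_u)=(11.5,\,11.5,\,1)$. If $a$ withholds her invitation, then $b$ controls $u$ and the rewards become $(4,18,2)$.

### 4.2 Properties of the Cross-Financing Scheme

This scheme attains every margin that any IR and BB mechanism can attain.

**Theorem 1.** *For $k\ge2$ and a positive non-increasing $\delta$, the following are equivalent.*

1. $\sum_{t\ge1}\delta(t)\le(1-1/k)\,\mathcal B$.
2. *The cross-financing scheme is IR and BB and has margin $\delta$ on all networks.*
3. *Some mechanism is IR and BB and has margin $\delta$ on all trees.*

*Proof.* Assume (1). For BB, note that $\sum_{a\in L}s_{ai}=1$ for every $i$, so the charges cancel the payments. For IR, Proposition 3 gives
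$$\sum_i s_{ai}p_i\le\frac1{k-1}\sum_t\delta(t)\le\frac{\mathcal B}k .$$

For the margin, Proposition 3 settles the agents outside $L$. Let $e$ be an invitation of $a\in L$, and put $G'=G-e$. Since $p_a(G)-p_a(G')\ge\delta(m(G))$, it suffices to show that $a$ is charged at least as much in $G'$ as in $G$.

Take any $i$ with $s_{ai}(G)>0$. Some path to $i$ avoids $a$, and this path survives in $G'$. So $i$ belongs to $G'$, has the same out-degree there, and is not controlled by $a$ there. Two comparisons follow.

- The network $(G')^{-i}$ is contained in $G^{-i}$. Hence $\mu_i(G')\le\mu_i(G)$ and $p_i(G')\ge p_i(G)$.
- An agent who controls $i$ in $G$ also controls $i$ in $G'$. Hence $s_{ai}(G')\ge s_{ai}(G)$.

All other terms of the charge in $G'$ are nonnegative. This proves (2), which implies (3).

Now assume (3). In the tree whose only agents are those of $L$, some $a\in L$ receives at least $\mathcal B/k$ by BB. Attach $n$ leaves to $a$, one at a time. Her reward becomes at least $\mathcal B/k+\sum_{t=1}^n\delta(t)$, and it is at most $\mathcal B$ by IR and BB. Letting $n\to\infty$ gives (1). ∎

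For instance,
$$\delta(m)=\Bigl(1-\frac1k\Bigr)\mathcal B\left(\frac1{\log_2(m+1)}-\frac1{\log_2(m+2)}\right)=\Theta\!\left(\frac{\mathcal B}{m\log^2m}\right)$$
is attainable. No margin of order $\mathcal B/(m\log m)$ is attainable, because its series diverges.

## 5 A Collusion-Proof Scheme

In Example 2, agent $a$ raises the reward of $u$ by withholding. To resist collusion, an invitation must compensate its sender for the losses it causes to all her possible partners. This requires a different scheme.

### 5.1 Flow Sharing Scheme

We let the money flow along the invitations. Each agent forwards a fraction of her inflow to each invitee, and returns the same fraction to a common pool. Every further invitation divides this fraction by $\lambda$, and the saving on the pool alone outweighs what the new invitee receives.

> **Flow Sharing Scheme**
>
> INPUT: the network $G$, the budget $\mathcal B$, and parameters $\lambda>k+1$ and $0<\theta\le1$.
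>
> 1. For each agent $i$, set $q_i=\theta\lambda^{-d_i}$.
> 2. Compute the inflows $y_i$ from the linear system $y_i=\frac{\mathcal B}{k}\mathbf 1[i\in L]+\sum_{j\in N(G):\,j\to i}q_jy_j$.
> 3. Set the pool to $Z=\sum_iq_iy_i$.
> 4. Set $r_i=\bigl(1-(d_i+1)q_i\bigr)y_i+\frac Zk\mathbf 1[i\in L]$.
>
> OUTPUT: the rewards $r_i$.

**Example 3.** Use the network and budget of Example 1, with $\lambda=4$ and $\theta=1$. The inflows of $a,b,u,v$ are $12,12,6,1.5$, and the pool is $9$. The rewards are $10.5,\,10.5,\,3,\,0$. If $u$ withholds her invitation, they become $12,12,0,0$. Agent $a$ gains $1.5$, which is too little to compensate $u$.

### 5.2 Properties of the Flow Sharing Scheme

**Theorem 2.** *Let $k\ge2$, $\lambda>k+1$ and $0<\theta\le1$. On all networks, the flow sharing scheme is IR and BB and has coalitional margin*
$$\delta(m)=\frac{(\lambda-k-1)\,\mathcal B}{k^2}\left(\frac\theta\lambda\right)^m .$$
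*In particular, it is SPIC and collusion-proof. If $\theta<1$, every agent receives a positive reward.*

*Proof.* Let $Q$ be the matrix indexed by the agents with $Q_{ij}=q_i$ if $i\to j$, and $Q_{ij}=0$ otherwise. Let $y^0$ be the row vector equal to $\mathcal B/k$ on $L$ and to $0$ elsewhere. The row sums of $Q$ are $d_iq_i\le d_i2^{-d_i}\le1/2$. Hence Step 2 has the unique solution $y=y^0\sum_{n\ge0}Q^n$.

Take a simple path from $L$ to an agent $u$. Each agent $j$ before $u$ on it has $d_j\ge1$, so $q_j\ge(\theta/\lambda)^{d_j}$. These degrees sum to at most $m(G)-d_u$. Therefore
$$y_u\ge\frac{\mathcal B}k\left(\frac\theta\lambda\right)^{m(G)-d_u}.\tag{1}$$

For IR, we have $(d_i+1)q_i\le\theta(d_i+1)2^{-d_i}\le\theta$. So $r_i\ge(1-\theta)y_i\ge0$, and $r_i>0$ if $\theta<1$.

For BB, summing Step 2 gives $\sum_i(1-d_iq_i)y_i=\mathcal B$, and the left side equals $\sum_ir_i$.

For the coalitional margin, fix an admissible $C$ and an invitation $e=(u,v)$ with $u\in C$. Put $\pi=|L\setminus C|/k\in[1/k,1]$, and define the column vector $h$ by
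$$h_i=\pi q_i+\bigl(1-(d_i+1)q_i\bigr)\mathbf 1[i\notin C].$$
The agents outside $C$ receive $yh$ in total, so $r_C(G)=\mathcal B-yh$.

Define $q'$, $Q'$ and $h'$ in the same way after deleting $e$, keeping all of $N(G)$ as the index set. Write $d'_i$ for the new degrees. Agents who become unreachable get zero inflow, and the others get their inflow in $G-e$. Thus
$$r_C(G-e)=\mathcal B-y^0w,\qquad\text{where } w=(I-Q')^{-1}h'.$$
We have $0\le h'_i\le1-d'_iq'_i=((I-Q')\mathbf 1)_i$, and $(I-Q')^{-1}$ is nonnegative. Hence $0\le w_i\le1$ for all $i$.

We now use the policy improvement identity of dynamic programming [11], which here takes one line. From $y^0=y(I-Q)$ and $w=h'+Q'w$,
$$r_C(G)-r_C(G-e)=y^0w-yh=y\,\bigl(h'+Q'w-h-Qw\bigr).$$
The vector in parentheses vanishes outside coordinate $u$. Let
$$\sigma=\pi+\sum_{j\ne v:\,u\to j}w_j\ \ge\ \frac1k .$$
Since $u\in C$ and $q'_u=\lambda q_u$, coordinate $u$ equals $\lambda q_u\sigma-q_u(\sigma+w_v)$. Consequently
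$$r_C(G)-r_C(G-e)=y_uq_u\bigl((\lambda-1)\sigma-w_v\bigr)\ge y_uq_u\,\frac{\lambda-k-1}{k}.$$
The stated margin follows from (1) and $q_u\ge(\theta/\lambda)^{d_u}$. Proposition 1 then gives SPIC and collusion-proofness. ∎

### 5.3 Limits of Collusion-Proof Schemes

The margin in Theorem 2 is far smaller than that in Theorem 1. The next theorem shows that this is unavoidable, even if strictness is required only for single agents.

**Theorem 3.** *Consider an IR mechanism with margin $\delta$, possibly defined only on trees, and let $m\ge2$.*

*(a) If it is BB and collusion-proof, then $\delta(m)\le\mathcal B\,k^{2-m}$.*

*(b) If it is WBB and 3-collusion-proof, then $\delta(m)\le\mathcal B\,(3/4)^{\lfloor(m-2)/5\rfloor}$.*

*Proof of (a).* Fix $a\in L$. Let $P_j$ be the tree whose only invitations form the path $a\to u_1\to\dots\to u_j$. Put $R_j=\sum_{i=j}^m r_{u_i}(P_m)$.

Fix $1\le j<m$. Agent $u_j$ can turn $P_m$ into $P_j$. For each $b\in L$, the coalition $N(P_j)\setminus\{b\}$ is admissible and contains $u_j$. By BB, it receives $\mathcal B-r_b(P_m)-R_{j+1}$ in $P_m$ and $\mathcal B-r_b(P_j)$ in $P_j$. Hence
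$$r_b(P_j)-r_b(P_m)\ge R_{j+1}\qquad\text{for every }b\in L.$$
Now apply collusion-proofness to $u_j$ together with $k-1$ members of $L$. This gives
$$r_{u_j}(P_m)\ge r_{u_j}(P_j)+(k-1)R_{j+1}\ge(k-1)R_{j+1}.$$
So $R_j\ge kR_{j+1}$. The margin and IR give $R_{m-1}\ge r_{u_{m-1}}(P_m)\ge\delta(m)$. Therefore $\mathcal B\ge R_1\ge k^{m-2}\delta(m)$. ∎

*Proof of (b).* All networks in this proof are trees, and all coalitions are disjoint from $L$, hence admissible.

*Step 1: we may assume that rewards do not depend on names.* For $n\ge|N(G)|$, let $r^n_i(G)$ be the average of $r_{f(i)}(f(G))$ over all injective renamings $f:N(G)\to\{1,\dots,n\}$. A uniformly random injection restricts to a uniformly random injection on $N(G-F)$. So $r^n$ inherits the linear inequalities that define IR, WBB, the margin and 3-collusion-proofness.

There are countably many pairs $(G,i)$, and all values lie in $[0,\mathcal B]$. By a diagonal argument, a subsequence of $(r^n)$ converges pointwise. The inequalities are non-strict, so the limit satisfies them. It is also invariant under renaming, and we use it from now on.

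A *slot* $(K,v)$ is a tree network $K$ with a leaf $v\notin L$. For a finite rooted tree $T$, let $K[T]$ be obtained by identifying the root of $T$ with $v$. Define
$$g(K,v)=\sup_T r_v(K[T])\le\mathcal B.$$

*Step 2: for every slot, every $T$, and every set $A$ of at most two non-root vertices of $T$,*
$$r_v(K[T])+r_A(K[T])\le g(K,v).\tag{2}$$
Let $nT$ consist of $n$ copies of $T$ glued at the root. In $K[nT]$, the $n$ copies of $A$ are disjoint and have equal total rewards, so each receives at most $\mathcal B/n$. The coalition of $v$ and the first copy of $A$ can produce $K[T]$, by withholding the invitations of $v$ to the other copies. So the left side of (2) is at most $g(K,v)+\mathcal B/n$. Let $n\to\infty$.

*Step 3: for every slot $(K,v)$ there is a slot $(K',v')$ with $m(K')\le m(K)+5$ and $g(K',v')\le\frac34g(K,v)$.*

Write $g=g(K,v)$, and consider two new paths
$$v\to x_1\to x_2\to x_3,\qquad v\to z_1\to z_2\to z_3 .$$
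For $j=1,2$, let $K_j$ be $K$ extended by the whole first path and by the second path up to $z_j$. Then $m(K_j)\le m(K)+5$. Put $g_j=g(K_j,x_3)$.

Fix $\varepsilon>0$, and choose $T_j$ with $r_{x_3}(K_j[T_j])\ge g_j-\varepsilon$. Let $U$ be $T_1$ and $T_2$ glued at the root. By PIC, $r_{x_3}(K_j[U])\ge g_j-\varepsilon$ for both $j$.

Let $H$ be $K$ extended by both full paths, with a copy of $U$ rooted at each of $x_3$ and $z_3$. By symmetry, $x_i$ and $z_i$ have the same reward $\rho_i$ in $H$. We derive three inequalities.

First, (2) with $A=\{x_3,z_3\}$ gives
$$2\rho_3\le g.\tag{3}$$

Second, let $H_0$ be $H$ without the proper descendants of $x_1$. Every extension of $H_0$ at $x_1$ is also an extension of $K$ at $v$. So (2) with $A=\{x_1\}$ gives $g(H_0,x_1)\le g$. Applying (2) to the slot $(H_0,x_1)$ with $A=\{x_2,x_3\}$ now gives
$$\rho_1+\rho_2+\rho_3\le g.\tag{4}$$

Third, the coalition $\{x_3,z_j\}$ turns $H$ into $K_j[U]$ by withholding $z_j\to z_{j+1}$. Hence
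$$g_j-\varepsilon\le\rho_3+\rho_j\qquad(j=1,2).\tag{5}$$

Adding the two cases of (5), and using (3) and (4), we obtain
$$g_1+g_2-2\varepsilon\le\rho_3+(\rho_1+\rho_2+\rho_3)\le\tfrac32g .$$
Since $\varepsilon$ is arbitrary, $\min(g_1,g_2)\le\frac34g$.

*Step 4: iteration.* Start with the slot whose only invitation goes from a member of $L$ to $v$. After $s$ applications of Step 3, we have a slot with $m(K)\le5s+1$ and $g(K,v)\le(3/4)^s\mathcal B$. Attach one leaf to $v$. The margin and IR give
$$\delta(5s+2)\le\delta(m(K)+1)\le g(K,v)\le(3/4)^s\mathcal B.$$
Take $s=\lfloor(m-2)/5\rfloor$, so that $\delta(m)\le\delta(5s+2)$. ∎

Consider the infimum of the bases $\lambda$ for which an IR, BB and collusion-proof mechanism has margin $\Omega(\lambda^{-m})$. By Theorem 2 with $\theta=1$ and Theorem 3(a), it lies in $[k,k+1]$. By Theorem 3(b), for fixed $k$ and any $c\ge3$, the best margin under $c$-collusion-proofness is $\mathcal B\,2^{-\Theta(m)}$.

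## 6 Practical Issues

### 6.1 Coalitions without Side Payments

If agents cannot transfer money, a joint deviation is deterred as soon as one participant loses. Polynomial incentives are then possible again, for example of order $1/(m^2\log^2m)$ for fixed $k$ and $\mathcal B$.

**Proposition 4.** *Suppose that $W=\sum_t t\,\delta(t)\le\mathcal B/k^2$. There is an IR and BB mechanism on all networks with the following property. Whenever an admissible coalition withholds a nonempty set of invitations in $G$, some agent who withholds loses at least $\delta(m(G))$.*

*Proof.* Put $\tau(t)=\sum_{s>t}\delta(s)$ and $\phi(d)=k\sum_{t=0}^{d-1}\tau(t)\le kW$. Layer $\ell$ consists of the agents at distance $\ell$ from $S$. Let $m_\ell$ count the invitations sent by layers $1,\dots,\ell$.

Each layer $\ell\ge2$ receives $\sum_{t=m_{\ell-1}+1}^{m_\ell}\delta(t)$, paid to its members at an equal price per invitation. These payments have total $P\le\tau(m_1)\le W$. Each $a\in L$ receives
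$$r_a=\frac{\mathcal B-P}{k}+\phi(d_a)-\frac1k\sum_{b\in L}\phi(d_b).$$
The mechanism is BB. It is IR because $r_a\ge(\mathcal B-W)/k-(k-1)W\ge0$.

Given a deviation, let $\ell$ be the earliest layer in which someone withholds, and let $D$ be the set of agents who withhold in that layer. It suffices to show that $D$ loses at least $|D|\,\delta(m(G))$ in total. Below, $m_\ell$ refers to $G$.

Suppose that $\ell\ge2$. The members of layer $\ell$ and the number $m_{\ell-1}$ are unchanged, so the layer's total falls by at least $|D|\,\delta(m(G))$. If any invitations remain in the layer, their price does not fall, since $\delta$ is non-increasing. Thus the members outside $D$ lose nothing, and the claim follows.

Suppose that $\ell=1$. Admissibility gives $|D|\le k-1$. For each $a\in D$, the value $\phi(d_a)$ falls by at least $k\tau(d_a-1)\ge k\tau(m_1-1)$. The $\phi$-terms in $r_D$ therefore fall by at least
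$$\Bigl(1-\frac{|D|}k\Bigr)|D|\,k\,\tau(m_1-1)\ge|D|\,\tau(m_1-1).$$
The change in $P$ returns at most $|D|\,\tau(m_1)$. The net loss is at least $|D|\,\delta(m_1)\ge|D|\,\delta(m(G))$. ∎

### 6.2 Implementation

Given the values of $\delta$, the cross-financing scheme needs one graph search per agent. The flow sharing scheme solves one linear system. Both depend only on the final network, so they satisfy the time efficiency condition of [1] with equality.

The cross-financing scheme pays nothing to leaves outside $L$. A sponsor who wants to pay everyone can average it, with weights $1-\varepsilon$ and $\varepsilon$, with the flow sharing scheme for $\theta<1$. The result is IR and BB, gives every agent a positive reward, and has margin $(1-\varepsilon)\delta$.

As in [1], identities must be verifiable. Under any SPIC mechanism in this model, inviting a fake agent is profitable, as noted in [6].

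## 7 Conclusions

We strengthened the main theorem of Shi et al. for all directed networks in which the sponsor has $k\ge2$ neighbours. For single agents, one series condition describes exactly the non-increasing margins compatible with individual rationality and budget balance. Strict incentives can also be given to all admissible coalitions at once, at the unavoidable price of exponential decay.

Some questions remain open. We do not know whether a 2-collusion-proof mechanism can have an inverse-polynomial margin, nor where the optimal base for collusion-proof mechanisms lies in $[k,k+1]$. We have also not shown that the condition in Proposition 4 is necessary.
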